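# Distributed Coding of a Gauss–Markov Field: The Three-Encoder Rate Region, an Outer Bound for Any Number of Encoders, and Applications in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors placed along a Brownian motion compress their samples separately, in blocks of independent repetitions, and a central decoder estimates the path in mean square. Up to scaling, this is the quadratic multiterminal source coding problem for a Gauss–Markov chain. We prove that for three sensors, Gaussian quantization followed by binning achieves the entire rate/distortion region, for all sensor positions and all distortion constraints along the path. For any number of sensors, we prove that the distortion of every code is bounded below, at every point, by that of a single Gaussian test channel which meets the Berger–Tung rate constraints of all sets of consecutive sensors. We also obtain two exact results for any number of sensors. Successive Wyner–Ziv coding minimizes every weighted sum of rates whose weights are unimodal along the path. And quantization with binning achieves the entire region when distortion is measured only between two adjacent sensors. For four or more sensors with unrestricted distortion constraints, the full region remains open.

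## I. Introduction

### A. Sensor Networks That Observe a Brownian Field

Servetto [1] proposed a simple model of data gathering. A row of sensors samples a Brownian path. The sensors cannot communicate with each other, so each one uses a Wyner–Ziv code [2], and the decoder works from left to right, with data already decoded serving as side information. He analyzed this scheme at high correlation, and left the underlying rate/distortion problem for later study.

That problem asks whether any other code can do better. Since nearby sensors see almost the same value, they might gain by aligning their codebooks, as they do in some other Gaussian problems [3]. In this paper we rule out such gains for three sensors, and on a large part of the boundary of the region for any number of sensors.

### B. The Rate/Distortion Problem

#### 1) Problem Statement

Let $W$ be a standard Brownian motion and $0<u_1<\dots<u_n$. Put $X_i=W(u_i)$, and let $K$ be the covariance matrix of $X$. Every Gaussian Markov chain with adjacent correlations $0<|r_i|<1$ has this form after its coordinates are rescaled, with $u_i/u_{i+1}=r_i^2$.

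A *code* acts on $N$ independent copies of $W$. Sensor $i$ maps its $N$ samples to a message $M_i$ with at most $e^{NR_i}$ values. The distortion at position $u$ is
$$D(u)=\tfrac1N\,E\big\|W^N(u)-E[W^N(u)\mid M_1,\dots,M_n]\big\|^2 .$$
We write $R(S)=\sum_{i\in S}R_i$, and call a set of consecutive indices an *interval*. Logarithms are natural. Mutual informations refer to all $N$ copies, and covariances to one.

#### 2) Quantization and Binning

For $q\in[0,\infty)^n$, let $U_i=\sqrt{q_i}\,X_i+Z_i$, with independent standard Gaussian noises. Let $Q=\mathrm{diag}(q)$, and let $Q_{S^c}$ be $Q$ with the entries in $S$ set to zero. Define
$$d(u;q)=\mathrm{Var}(W(u)\mid U),\qquad F_S(q)=\log\frac{\det(I+KQ)}{\det(I+KQ_{S^c})}=\tfrac2N I(X;U_S\mid U_{S^c}).$$
Suppose that for every nonempty $S$,
$$2R(S)\ \ge\ F_S(q). \tag{1}$$
The Berger–Tung theorem [4], [5] then gives, for every $\epsilon>0$, a code with rates at most $R_i+\epsilon$ and error covariance at most $\mathrm{Cov}(X\mid U)+\epsilon I$. Each $W(u)$ is a linear interpolation of the samples plus an independent term, so this code has $D(u)\le d(u;q)+\epsilon$ for all $u$. The corner points of (1) correspond to successive Wyner–Ziv coding, in the $n!$ possible orders.

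#### 3) Statement of the Results

All three results hold at every block length.

**Theorem 1.** *Let $n=3$. For every code there is a $q$ such that (1) holds for all $S$, and $D(u)\ge d(u;q)$ for all $u$.*

So the Berger–Tung region is the rate/distortion region, and no time sharing is needed. To write it out, put
$$\Delta(q)=\det(I+KQ)=1+\sum_i q_iu_i+\sum_{i<k}q_iq_k\,u_i(u_k-u_i)+q_1q_2q_3\,u_1(u_2-u_1)(u_3-u_2).$$
Rates $R_1,R_2,R_3$ and distortions $D_1,D_2,D_3$ at the sensors are achievable if and only if, for some $q\ge0$,
$$R(S)\ge\frac12\log\frac{\Delta(q)}{\Delta(q_{S^c})}\quad\text{for all }S,\qquad D_i\ge\frac{\partial\log\Delta}{\partial q_i}(q)\quad\text{for all }i .$$

**Theorem 2.** *Let $n$ be arbitrary, and fix a sensor $j$. For every code there is a $q$ such that $D(u)\ge d(u;q)$ for all $u$, and (1) holds for every interval $S$ and for $S=\{1,\dots,n\}\setminus\{j\}$.*

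**Theorem 3.** *Let $n$ be arbitrary, and fix two adjacent sensors $a$ and $a+1$. For every code there is a $q$ such that (1) holds for all $S$, and $D(u)\ge d(u;q)$ for all $u\in[u_a,u_{a+1}]$.*

Theorem 1 is the case $n=3$, $j=2$ of Theorem 2.

### C. Related Work

#### 1) Exact Rate Regions

The region for two Gaussian sources is due to Oohama [6] and to Wagner, Tavildar and Viswanath [5]. With a single distortion constraint, the region is known for any number of encoders in the CEO problem [7], [8], and on Gauss–Markov trees [9]. Theorem 3 contains both the two-encoder theorem and the chain case of [9].

With three or more encoders and several sources to reproduce, the converses we know of hold under further conditions. The sum rate is known for symmetric sources [5], and under sufficient conditions that include low distortion [10], [11]. Oohama [12] and Wang and Chen [13] go beyond the sum rate, under conditions such as high resolution or weak dependence. To our knowledge, Theorem 1 is the first complete region for three mutually correlated Gaussian sources with an arbitrary constraint on each. Some assumption on the covariance is needed, because lattice codes can beat (1) when the third source is close to a difference of the other two [3].

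#### 2) Dense Sensor Networks

Marco et al. [14] showed that identical scalar quantizers need unbounded total rate as sensors become dense. Kashyap et al. [15] showed that the codes in (1) need only bounded total rate, and bounded their loss by comparison with a centralized encoder.

#### 3) Proof Techniques

Conditioning on an auxiliary variable that makes two messages independent is an idea of Ozarow [16], brought to this problem in [5], [10], [17]. Our Lemma 1 rests on the relation between mutual information and estimation error [18], and on the linear-estimator argument of Verdú and Guo [19]. When its two nodes are adjacent, Lemma 2 is a linearized form of the inequality of Courtade and Jiao [20]. Lemma 3 is a version of the bound used in the CEO converse [7], [8].

### D. Main Contributions and Organization of the Paper

Besides Theorems 1–3, the paper contributes:

- An information inequality between two nodes of a chain that remains tight when there is an active encoder between them (Lemma 2).
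- A decomposition of the optimality conditions of (1) into such inequalities, which allows for sensors that the optimal scheme leaves unused (Proposition 5).
- A proof that the decoding order of [1] is optimal whenever the price of a bit does not decrease along the path (Corollary 6).

Section II compares an arbitrary code with a Gaussian test channel. Section III proves the inequalities for chains, and Section IV derives the theorems from them. Section V describes what remains open.

## II. Codes Under Gaussian Side Information

### A. Definitions

In this section $X$ is any Gaussian vector with covariance $K\succ0$. Each $M_i$ takes finitely many values and is produced from the samples of $X_i$, possibly with private randomness. Fix $q$, and put $P=\mathrm{Cov}(X\mid U)$.

The *excess* of a mutual information that involves $M$ is $2/N$ times the difference between it and the same expression with $U$ in place of $M$.

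Let $Y$ be side information, jointly Gaussian with $X$, i.i.d. over the copies, and independent of $(M,U)$ given $X$. Put
$$\Sigma=\mathrm{Cov}(X\mid Y),\qquad C=\mathrm{Cov}(X\mid Y,U)=\Sigma(I+Q\Sigma)^{-1}.$$
The map $\Sigma\mapsto C$ is a homeomorphism from $\{0\preceq\Sigma\preceq K\}$ onto $\{0\preceq C\preceq P\}$. The statistic $E[X\mid Y]$ is sufficient, and $\Sigma$ determines its joint law with $X$. So we may define
$$\Psi(C)=\text{the excess of }I(X;M\mid Y).$$
For a set $A$ of indices, $\Psi_A$ is the same function for the subsystem $(X_A,M_A,U_A)$.

### B. Basic Properties

**Lemma 1.**

1. *$\Psi$ is continuous and $\Psi(0)=0$. If $C$ vanishes outside $A\times A$, then $\Psi(C)=\Psi_A(C_A)$.*
2. *For $C\succ0$, $\Psi$ has a continuous gradient $G(C)$. If $0\prec C'\preceq C$, then $G(C')\succeq G(C)$.*
3. *If $C=C_A\oplus C_B\succ0$ is block diagonal, then $G(C)=G_A(C_A)\oplus G_B(C_B)$.*
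4. *If $Qh=0$, then $h^\top G(C)h\ge0$. If $q_ih_i=0$ for all $i\ne j$, then $h^\top G(C)h\ge h_j^2\,G_j(c)$, where $1/c=1/\Sigma_{jj}+q_j$.*

*Proof.* 1) Write $X=(K-\Sigma)^{1/2}Z+\Sigma^{1/2}Z'$, and take $Y$ to be the first term. If $p(m\mid x)$ is continuous in $x$, then $H(M\mid Y)$ is continuous in $\Sigma$, by dominated convergence. A general $p(m\mid x)$ is an $L^1$ limit of continuous ones, and since $M$ is finite, $H(M\mid Y)$ then converges uniformly in $\Sigma$. Now use $I(X;M\mid Y)=H(M\mid Y)-H(M\mid X)$. The other claims hold because $Y$ determines $X_i$ when $C_{ii}=0$.

2) Take $Y=\Theta^{1/2}X+Z$, with $\Theta=C^{-1}-P^{-1}$. Let $\hat X=E[X\mid M,Y]$, and let $V$ be its error covariance, averaged over the copies. By the chain rule,
$$\Psi(C)=\text{const}+\tfrac2N\big[I(X;Y\mid M)-I(X;Y\mid U)\big].$$
For any input with finite second moments, the mutual information across this channel is continuously differentiable in $\Theta$, with gradient equal to half the error covariance [18]. Hence $d\Psi=\mathrm{tr}\,(V-C)\,d\Theta$, that is,
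$$G(C)=C^{-1}-C^{-1}VC^{-1}. \tag{2}$$
Passing from $C$ to $C'$ amounts to observing also $Y'=\Theta'^{1/2}X+Z'$, with $\Theta'=C'^{-1}-C^{-1}$. The estimate $C'(C^{-1}\hat X+\Theta'^{1/2}Y')$ has error $C'\big(C^{-1}(X-\hat X)-\Theta'^{1/2}Z'\big)$. So the optimal error covariance $V'$ satisfies
$$C'^{-1}V'C'^{-1}\preceq C^{-1}VC^{-1}+C'^{-1}-C^{-1},$$
which says that $G(C')\succeq G(C)$.

3) Here $\Sigma$ is block diagonal too, so $(X_A,M_A)$ and $(X_B,M_B)$ are independent given $Y$. Thus $V$ is the direct sum of the error covariances of the two subsystems, and (2) applies.

4) Write $V=\Sigma-\Sigma J\Sigma$, with $J\succeq0$. Then (2) becomes
$$G=(I+Q\Sigma)J(I+\Sigma Q)-Q-Q\Sigma Q,$$
which gives the first claim. A decoder that uses only $(M_j,Y)$ has error covariance $\Sigma-J_j\Sigma e_je_j^\top\Sigma$, where $J_j$ belongs to the subsystem $\{j\}$ at variance $\Sigma_{jj}$. Therefore $J\succeq J_je_je_j^\top$. Since $Qh=q_jh_je_j$,
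$$h^\top Gh\ \ge\ h_j^2\big[(1+q_j\Sigma_{jj})^2J_j-q_j-q_j^2\Sigma_{jj}\big]=h_j^2\,G_j(c).\qquad\blacksquare$$

In particular, each scalar function $\Psi_j$ is concave and vanishes at zero.

## III. Information Inequalities for Markov Chains

### A. Definitions

We return to the Brownian source, with a fixed code, a fixed $q$, and a distinguished index $j\in\{1,\dots,n\}$. We refer to indices as *nodes*, and to pairs $(i,i+1)$ as *edges*. It is convenient to add two end nodes $0$ and $n+1$. Their sources are Gaussian and independent of everything else, their messages are constant, and $q_0=q_{n+1}=0$.

Given $U$, the $X_i$ still form a Markov chain. Let $d_i$ and $\rho_{ik}$ be its variances and correlations. Then $\rho_{ik}=\rho_{il}\rho_{lk}$ for $i\le l\le k$, and $0\le\rho_{ik}<1$ for $i\ne k$.

Put $d_i^S=\mathrm{Var}(X_i\mid U_{S^c})\ge d_i$. If all nodes of $S$ are at most $k$, and $i\ge k$, then
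$$d_i^S/d_i-1=\rho_{ik}^2\,\big(d_k^S/d_k-1\big). \tag{3}$$
Indeed, $X_i$ is $\beta X_k$, plus a linear function of $U_{>k}$, plus noise independent of $(X_k,U)$. So $d_i^S-d_i=\beta^2(d_k^S-d_k)$ and $\rho_{ik}^2=\beta^2d_k/d_i$. The same holds with left and right exchanged.

We use the following excess quantities:

- $\iota_{[a,b]}$ is the excess of $I(X_a,\dots,X_b;M)$, and $\iota_a=\iota_{[a,a]}$.
- $\eta_S$ is the excess of $I(X;M_S\mid M_{S^c})$.
- $\omega=(d_j/\bar d_j)\,\Psi_j(\bar d_j)$, where $\bar d_j=\mathrm{Var}(X_j\mid U_j)$. Here $\Psi_j(\bar d_j)$ is the excess of $I(X_j;M_j)$.

Given $X_b$, the sources and messages on its two sides are independent. Hence
$$\iota_{[a,c]}=\iota_{[a,b]}+\iota_{[b,c]}-\iota_b\qquad(a\le b\le c). \tag{4}$$

A *form* is a formal linear combination of the $\iota_{[a,b]}$, modulo (4). Every form has a *profile* $\pi$ on nodes and a *load* $\nu$ on edges, defined by linearity from
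$$\pi_i(\iota_{[a,b]})=\begin{cases}\rho_{ia}^2,&i<a,\\ 1,&a\le i\le b,\\ \rho_{ib}^2,&i>b,\end{cases}\qquad \nu_e(\iota_{[a,b]})=\mathbf 1\{e\subseteq[a,b]\}.$$
Both definitions respect (4).

A form is determined by its profile and its load. To see this, use (4) to write it in terms of the $\iota_k$ and $\iota_{[k,k+1]}$. If the load is zero, only the $\iota_k$ appear. If the profile is also zero, their coefficients vanish, because the matrix $(\rho_{ik}^2)$ is positive definite.

The basic forms are
$$T_{ab}=\iota_{[a,b]}-\frac{\iota_a+\iota_b}{1+\rho_{ab}^2}\qquad(a<b).$$
The load of $T_{ab}$ is $1$ on the edges of $[a,b]$ and $0$ elsewhere. Its profile is
$$\pi_i(T_{ab})=\frac{(1-\rho_{ai}^2)(1-\rho_{ib}^2)}{1+\rho_{ab}^2}>0\quad\text{for }a<i<b,$$
and $0$ at all other nodes.

### B. An Inequality Between Two Nodes

**Lemma 2.** *Suppose $q_i=0$ at every node strictly between $a$ and $b$, except possibly $j$. Then $T_{ab}\ge\pi_j(T_{ab})\,\omega$.*

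*Proof.* Suppose first that $a=0$; the case $b=n+1$ is symmetric. Then $T_{0b}$ is the excess of $I(X_{<b};M\mid X_b)$. If $j\ge b$, the Gaussian term is zero, so $T_{0b}\ge0$. If $j<b$, the Gaussian term equals $I(X_j;U_j\mid X_b)$, so $T_{0b}$ is at least the excess of $I(X_j;M_j\mid X_b)$. This excess is $\Psi_j\big((1-\rho_{jb}^2)d_j\big)$, which by concavity is at least $(1-\rho_{jb}^2)\,\omega$.

Now let $1\le a<b\le n$. We apply Section II to $(X_a,\dots,X_b)$. We regard $M_{\le a}$ as one randomized message of node $a$, and $M_{\ge b}$ as one randomized message of node $b$. Likewise, $U_{\le a}$ and $U_{\ge b}$ are equivalent to single Gaussian observations of $X_a$ and $X_b$.

*1) Coordinates.* Put $p=\rho_{ab}^2$, and rescale the sources so that $P_{ik}=\min(t_i,t_k)$, with $p=t_a<\dots<t_b=1$. Let $B[s,t]$ be the covariance matrix, at the points $t_i$, of a Brownian bridge on $[s,t]$ extended by zero. Let $B[s,\infty]$ be that of a Brownian motion started at $s$. Then $P=B[0,\infty]$, and conditioning on $X_a$ or on $X_b$ gives $B[p,\infty]$ or $B[0,1]$. Thus $\iota_{[a,b]}=\Psi(P)$, $\iota_a=\Psi(P)-\Psi(B[p,\infty])$ and $\iota_b=\Psi(P)-\Psi(B[0,1])$, so that
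$$(1+p)\,T_{ab}=\Psi(B[p,\infty])+\Psi(B[0,1])-(1-p)\,\Psi(P). \tag{5}$$

*2) A moving cut.* For $\tau\in(p,1)$, put $s=s(\tau)=p(1-\tau)/(1-p)$. This decreases from $p$ to $0$. When $\tau$ is not one of the $t_i$, let $G_-$ be the gradient of the subsystem to the left of $\tau$ at $B[s,\tau]$, and $G_+$ that of the subsystem to the right of $\tau$ at $B[\tau,\infty]$. These gradients are bounded below, and $\Psi$ is continuous, so we may integrate piecewise between the $t_i$. With $\mathbf 1$ the all-ones vector,
$$
\begin{aligned}
(1-p)\big[\Psi(P)-\Psi(B[p,\infty])\big]
&\overset{(a)}{=}p\int_p^1\mathbf 1^\top G(B[s,\infty])\,\mathbf 1\,d\tau\\
&\overset{(b)}{\le}p\int_p^1\big(\mathbf 1^\top G_-\mathbf 1+\mathbf 1^\top G_+\mathbf 1\big)\,d\tau\\
&\overset{(c)}{=}p\int_p^1\mathbf 1^\top G_-\mathbf 1\,d\tau+p\,\Psi(B[p,\infty]),
\end{aligned}\tag{6}
$$
where:

- (a) holds because $B[s,\infty]=P-s\mathbf 1\mathbf 1^\top$ and $ds=-\frac p{1-p}\,d\tau$;
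- (b) follows from $B[s,\infty]\succeq B[s,\tau]+B[\tau,\infty]$ and parts 2 and 3 of Lemma 1;
- (c) holds because $B[\tau,\infty]$ has derivative $-\mathbf 1\mathbf 1^\top$ on the nodes to the right of $\tau$, and vanishes at $\tau=1$.

The matrix $B[s(\tau),\tau]$ moves from $0$ to $B[0,1]$. On the nodes to the left of $\tau$, put
$$h_i=\frac{t_i-p}{\tau-p},\qquad r_i=\frac{t_i-s}{\tau-s}=p+(1-p)h_i .$$
Differentiating the bridge covariance gives
$$\frac d{d\tau}B[s(\tau),\tau]=rr^\top+\frac p{1-p}(\mathbf 1-r)(\mathbf 1-r)^\top=p\,\mathbf 1\mathbf 1^\top+(1-p)\,hh^\top .$$
Hence $\Psi(B[0,1])=p\int_p^1\mathbf 1^\top G_-\mathbf 1\,d\tau+(1-p)\int_p^1h^\top G_-h\,d\tau$. With (5) and (6), this yields
$$(1+p)\,T_{ab}\ \ge\ (1-p)\int_p^1h^\top G_-h\,d\tau. \tag{7}$$

*3) The remainder.* We have $h_a=0$, and node $b$ is never to the left of $\tau$. So $Qh=0$, and the integrand in (7) is nonnegative, unless $a<j<b$ and $\tau>t_j$. This proves the lemma when $j$ is not strictly between $a$ and $b$.

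In the remaining case, part 4 of Lemma 1 bounds the integrand below by $h_j^2\,G_j(c)$. Here $1/c=1/\Sigma_{jj}+q_j$, and $\Sigma$ corresponds to $B[s,\tau]$ in the left subsystem. To estimate $c$, restrict all matrices to the pair $\{a,j\}$, which carries all of $Q$ in that subsystem. Then
$$\Sigma^{-1}+Q=B[s,\tau]^{-1}=B[s,\infty]^{-1}+\frac{e_je_j^\top}{\tau-t_j}\ \succeq\ K^{-1}+Q+\frac{e_je_j^\top}{\tau-t_j},$$
because $B[s,\infty]\preceq P\preceq(K^{-1}+Q)^{-1}$ on this pair. It follows that
$$\frac1c\ \ge\ \frac1{\bar d_j}+\frac1{\tau-t_j}. \tag{8}$$

Let $z(\tau)=B[p,\tau]_{jj}$, so that
$$\frac1{z(\tau)}=\frac1{t_j-p}+\frac1{\tau-t_j},\qquad z'(\tau)=h_j^2 .$$
Put $\kappa=\bar d_j/z(1)$. Since $z(1)=\mathrm{Var}(X_j\mid X_a,X_b,U)$, we have $\kappa\ge1$. Also $\kappa/\bar d_j\ge1/(t_j-p)$. Multiplying (8) by $\kappa$ therefore gives $c\le\kappa z(\tau)$. As $G_j$ is nonincreasing,
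$$\int_p^1h^\top G_-h\,d\tau\ \ge\ \int_0^{z(1)}G_j(\kappa z)\,dz=\frac{\Psi_j(\bar d_j)}{\kappa}=\frac{z(1)}{d_j}\,\omega .$$
Finally, $d_j=t_j$, and
$$(1-p)\,z(1)/t_j=(1-p/t_j)(1-t_j)=(1-\rho_{aj}^2)(1-\rho_{jb}^2).$$
Substituting in (7) completes the proof. $\blacksquare$

### C. The Rate of an Interval

**Lemma 3.** *For an interval $S=[i,k]$, we have $\eta_S\ge\Phi_S$, where*
$$\Phi_S=\iota_{[i,k]}-\kappa_-\big(\iota_{[i-1,i]}-\iota_i\big)-\kappa_+\big(\iota_{[k,k+1]}-\iota_k\big),$$
$$\kappa_-=\frac{d^S_{i-1}}{(1-\rho_{i-1,i}^2)\,d_{i-1}}-1,\qquad \kappa_+=\frac{d^S_{k+1}}{(1-\rho_{k,k+1}^2)\,d_{k+1}}-1 .$$
*The term for a missing neighbor is omitted. The profile of this form is*
$$\pi_l(\Phi_S)=1-\mathbf 1\{l\notin S\}\,d_l^S/d_l. \tag{9}$$

*Proof.* By the chain rule, $\eta_S$ equals $\iota_{[i,k]}$ minus the excess of $I(X_S;M_{S^c})$. Apply Section II to the pair $(X_{i-1},X_{k+1})$, with messages $M_{<i}$ and $M_{>k}$. Its matrix $P$ has diagonal $(d^S_{i-1},d^S_{k+1})$. The side information $X_S$ corresponds to $C=\mathrm{diag}(x,y)$, where
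$$x=(1-\rho_{i-1,i}^2)\,d_{i-1},\qquad y=(1-\rho_{k,k+1}^2)\,d_{k+1}.$$
Mark the two scalar subsystems by $-$ and $+$. By Lemma 1, the excess of $I(X_S;M_{S^c})$ is
$$
\begin{aligned}
\Psi(P)-\Psi(C)&\le\mathrm{tr}\,G(C)(P-C)\\
&=G_-(x)\,(d^S_{i-1}-x)+G_+(y)\,(d^S_{k+1}-y)\\
&\le\kappa_-\Psi_-(x)+\kappa_+\Psi_+(y),
\end{aligned}
$$
where the last step uses concavity. Now $\Psi_-(x)=\iota_{[i-1,i]}-\iota_i$ and $\Psi_+(y)=\iota_{[k,k+1]}-\iota_k$, which proves the bound.

The profile is $1$ on $S$. For $l<i$ it is
$$\rho_{li}^2-\kappa_-\big(\rho_{l,i-1}^2-\rho_{li}^2\big)=\rho_{l,i-1}^2\big(1-d^S_{i-1}/d_{i-1}\big),$$
which equals $1-d^S_l/d_l$ by (3). The case $l>k$ is symmetric. $\blacksquare$

### D. Combining the Inequalities

**Lemma 4.** *Let $\Phi=\mu\,\iota_{[a,b]}-\sum_{k=a}^b\lambda_k\iota_k$, with $\mu,\lambda_k\ge0$. Suppose its profile is nonnegative, and zero at $a$ and $b$. Then $\Phi$ is a nonnegative combination of forms $T_{kl}$ with $a\le k<l\le b$.*

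*Proof.* Let $A$ consist of $a$, $b$ and the nodes between them with $\lambda_k>0$. Let $T_A$ be the sum of $T_{kl}$ over consecutive elements $k<l$ of $A$. Its profile vanishes on $A$. By (4), $T_A=\iota_{[a,b]}-\sum_{k\in A}\beta_k\iota_k$. For an interior element $k$ of $A$, whose correlations with its two neighbors in $A$ are $\rho$ and $\rho'$,
$$\beta_k=\frac1{1+\rho^2}+\frac1{1+\rho'^2}-1>0 .$$
Subtract from $\Phi$ the largest multiple of $T_A$ that keeps the interior $\lambda_k$ nonnegative. This leaves the profile on $A$ unchanged, and removes at least one interior element of $A$. Repeat until $A=\{a,b\}$.

What remains is a combination of $\iota_{[a,b]}$, $\iota_a$ and $\iota_b$ with zero profile at $a$ and $b$. So it equals $\mu'T_{ab}$ for some $\mu'$. If no step was taken, $\mu'=\mu\ge0$. Otherwise, let $k$ be a node removed in the last step. The profile at $k$ never changed, so $\mu'\pi_k(T_{ab})\ge0$, and again $\mu'\ge0$. $\blacksquare$

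**Proposition 5.** *Let $\mathcal S$ be a family of intervals in $\{1,\dots,n\}$ with weights $c_S>0$, and let $\lambda_1,\dots,\lambda_n\ge0$. Put*
$$g_i=\sum_{S}c_S\Big(1-\mathbf 1\{i\notin S\}\frac{d_i^S}{d_i}\Big)-\sum_k\lambda_k\rho_{ik}^2. \tag{10}$$
*Assume that:*

- *(A) $g_i\ge0$ for all $i$, and $g_iq_i=0$ for all $i\ne j$;*
- *(B) no interval of $\mathcal S$ starts at the node just after another one ends;*
- *(C) for each $[i,k]\in\mathcal S$, we have $g_i=0$ if $i>1$, and $g_k=0$ if $k<n$.*

*Then $\sum_Sc_S\eta_S-\sum_k\lambda_k\iota_k\ \ge\ g_j\,\omega$.*

*Proof.* Call a node *tight* if $g_i=0$, and *slack* otherwise.

*1) Preparation.* Extend each interval that contains node $1$ to node $0$, and let $\lambda_0$ be the total weight of these intervals. Do the same at the right end. Since $\iota_0=\iota_{n+1}=0$, the claim is unchanged. The two end nodes are tight, and now every interval has tight endpoints.

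Suppose an interval ends at $a$ and node $a+1$ is slack. Evaluate (10) for an extra node at $u\in(u_a,u_{a+1})$, with a constant message and with $q=0$ and $\lambda=0$, counting it in the intervals that surround it. The result is continuous in $u$. It tends to $g_{a+1}>0$ as $u\uparrow u_{a+1}$, because no interval starts at $a+1$. As $u\downarrow u_a$, it tends to
$$g_a-\sum_{S\text{ ending at }a}c_S\,d_a^S/d_a<0 .$$
So we can insert a tight node of this kind, which changes neither side of the claim. Do the same at left endpoints. After these insertions, any edge that joins a node of an interval to a node outside it has two tight ends.

By Lemma 3, it is enough to prove $\Phi\ge g_j\,\omega$ for
$$\Phi=\sum_Sc_S\Phi_S-\sum_k\lambda_k\iota_k .$$
By (9), the profile of $\Phi$ is $g$. For each pair $a<b$ of consecutive tight nodes, we construct a form $\Phi_{ab}$ that has the same profile and load as $\Phi$ on $[a,b]$, and zero profile and load elsewhere.

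*2) The case $b=a+1$.* Take $\Phi_{ab}=\nu T_{ab}$, where $\nu$ is the load of $\Phi$ on this edge. We show that $\nu\ge0$. By (B) and symmetry, we may assume that no interval ends at $a$. Put
$$r=\rho_{ab},\qquad \mu=\sum_{S\ni b}c_S,\qquad t=\sum_{S\text{ starting at }b}c_S\,d_a^S/d_a .$$
Lemma 3 gives $\nu=\mu-t/(1-r^2)$.

Consider the terms of (10) that come from $\lambda_k$ with $k\le a$, and from intervals to the left of $a$. They contribute some $-\Lambda_-\le0$ to $g_a$, and by (3) they contribute $-r^2\Lambda_-$ to $g_b$. Define $\Lambda_+$ in the same way on the right of $b$. Tightness says that
$$\mu-t-\Lambda_--r^2\Lambda_+=0,\qquad \mu-r^2\Lambda_--\Lambda_+=0 .$$
Eliminating $\Lambda_+$ gives $\nu=(1+r^2)\Lambda_-\ge0$.

*3) The case $b>a+1$.* Every edge of $[a,b]$ has a slack end. So each interval either contains $[a,b]$ or is disjoint from it. Let $\mu$ be the total weight of the first kind. It is the load of $\Phi$ on each edge of $[a,b]$. By (3), the other intervals, and the $\lambda_k$ outside $[a,b]$, contribute nonpositive multiples of $\rho_{ia}^2$ or $\rho_{ib}^2$ to $g_i$. Thus
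$$g_i=\mu-\sum_{k=a}^b\lambda'_k\,\rho_{ik}^2\qquad(a\le i\le b)$$
for some $\lambda'_k\ge0$. Take $\Phi_{ab}=\mu\,\iota_{[a,b]}-\sum_k\lambda'_k\iota_k$. Outside $[a,b]$, its profile is a multiple of $g_a$ or $g_b$, hence zero. Lemma 4 applies to it.

*4) Conclusion.* The forms $\Phi$ and $\sum\Phi_{ab}$ have the same profile and load, so they are equal. Hence $\Phi$ is a nonnegative combination of forms $T_{kl}$ for which every node strictly between $k$ and $l$ is slack. By (A), Lemma 2 applies to each of them. Adding up gives $\Phi\ge\pi_j(\Phi)\,\omega=g_j\,\omega$. $\blacksquare$

### E. Some Intuitive Remarks

The profile has a simple meaning. If the code were a Gaussian test channel, with $q_i$ increased by a small $\delta$, then a form $\Phi$ would have the value $\pi_i(\Phi)\,d_i\,\delta$ to first order. So an inequality that is tight at $q$ must have equal profiles on its two sides wherever $q_i>0$.

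When the middle sensor is decoded first, its message enters the rate constraints with a negative sign, through $I(X_j;M_j)$. The remainder in (7) pays for exactly this term. The speed of $s(\tau)$ was chosen to make $h_a=0$, so that the remainder involves only the encoders between $a$ and $b$.

## IV. Applications in Sensor Networks

### A. Choice of the Test Channel

Theorems 2 and 3 each ask for a $q$ that meets (1) on a family $\mathcal F$ of sets, and meets the distortion bound on a set of positions. Since
$$F_{\{i\}}(q)\ge\log\big(1+q_i/(K^{-1})_{ii}\big),$$
the $q$ that meet the rate constraints form a compact set. So it is enough to treat finitely many positions $u>0$.

Make each such position a sensor of rate zero, if it is not a sensor already, and renumber. The family $\mathcal F$ now refers to the enlarged system. In any solution, (1) forces $q_i=0$ at the added sensors, so the solution also serves the original system.

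Let $D_k>0$ be the distortion of the code at node $k$, and define
$$v(q)=\max\Big\{\max_{S\in\mathcal F}\big(F_S(q)-2R(S)\big),\ \max_k\log\frac{d_k(q)}{D_k}\Big\},$$
where $k$ ranges over the constrained nodes. This function attains its minimum $v$ on $[0,\infty)^n$ at some $q$. We must show $v\le0$, so assume $v>0$.

Call a term *maximal* if it equals $v$. We have
$$\frac{\partial F_S}{\partial q_i}=d_i-\mathbf 1\{i\notin S\}\,d_i^S,\qquad \frac{\partial\log d_k}{\partial q_i}=-d_i\,\rho_{ik}^2 .$$
The first-order conditions for minimizing a maximum give *multipliers* $c_S,\lambda_k\ge0$, of total weight one and carried by maximal terms, such that
$$\gamma_i\ge0,\qquad \gamma_iq_i=0\qquad\text{for all }i. \tag{11}$$
Here $\gamma_i$ is the right side of (10), summed over $S\in\mathcal F$. The multipliers satisfying these conditions form a compact set.

Every code satisfies $2R(S)\ge\frac2NI(X;M_S\mid M_{S^c})=F_S+\eta_S$. The Gaussian rate/distortion bound gives $\iota_k\ge\log(d_k/D_k)$. Hence, for any multipliers,
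$$\sum_Sc_S\eta_S-\sum_k\lambda_k\iota_k\ \le\ -v<0. \tag{12}$$

We will choose multipliers for which Proposition 5 contradicts (12). Call $S$ *used* if $c_S>0$. The function $F_S$ is supermodular in $S$, because the $U_i$ are independent given $X$. We need three facts.

- *Disjoint sets.* Two used sets cannot be disjoint with union in $\mathcal F$, since the term of the union would be at least $2v$.
- *Uncrossing.* Let $S$ and $S'$ be used, with $S\cup S'$ and $S\cap S'$ in $\mathcal F$. By supermodularity these two sets are maximal as well. So the nonnegative function $F_{S\cup S'}+F_{S\cap S'}-F_S-F_{S'}$ vanishes at $q$, and its gradient satisfies (11). We may therefore move equal weights from $S,S'$ to $S\cup S',S\cap S'$.
- *Shrinking.* Let $S$ be used, let $i\in S$, and suppose $\gamma_i>0$. Then $q_i=0$, so $F_{S\setminus i}=F_S>0$ and $S\setminus i$ is nonempty. If $S\setminus i\in\mathcal F$, it is maximal. We may move a small weight from $S$ to $S\setminus i$, since this changes only $\gamma_i$.

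Note also that $\gamma_j\,\omega\ge0$. Either $\gamma_j=0$, or else $q_j=0$, in which case $\omega\ge0$.

### B. Proof of Theorems 1 and 2

Here $\mathcal F$ consists of the intervals and $S^*=\{1,\dots,n\}\setminus\{j\}$. Let $c^*$ be the weight of $S^*$. If $j\in\{1,n\}$, count $S^*$ among the intervals and put $c^*=0$. Choose multipliers that minimize $c^*$ and, subject to this, minimize $\sum c_S|S|$. Then:

- By the first fact, the used intervals satisfy (B).
- By shrinking, $\gamma$ vanishes at the endpoints of every used interval.
- If $c^*>0$, no used interval has $j$ as an endpoint. The interval $\{j\}$ is excluded by the first fact, and a longer one could be uncrossed with $S^*$, lowering $c^*$.

Now transfer the weight $c^*$ from $S^*$ to the interval $[1,n]$. For the resulting weights, (10) gives
$$g_i=\gamma_i+\mathbf 1\{i=j\}\,c^*\,\bar d_j/d_j .$$
Conditions (A), (B) and (C) hold. By the chain rule, $\eta_{S^*}=\eta_{[1,n]}-(\bar d_j/d_j)\,\omega$. So Proposition 5 gives, for the original multipliers,
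$$\sum_Sc_S\eta_S-\sum_k\lambda_k\iota_k\ \ge\ g_j\,\omega-c^*(\bar d_j/d_j)\,\omega=\gamma_j\,\omega\ \ge\ 0 .$$
This contradicts (12), and proves Theorem 2.

For three sensors, the only nonempty set that is not an interval is $\{1,3\}$. So Theorem 1 follows on taking $j=2$. $\blacksquare$

### C. Proof of Theorem 3

Here $\mathcal F$ consists of all nonempty sets. Let $a<b$ be the indices of the two given sensors in the enlarged system. The nodes between them have rate zero, and $\lambda$ is supported on $[a,b]$.

Choose multipliers that minimize $\sum c_S|S|$ and, subject to this, maximize $\sum c_S|S|^2$. By the three facts, the used sets are nested, and $\gamma$ vanishes on each of them. Put $\mu_i=\sum_{S\ni i}c_S$. Since the sets are nested, a used set that contains $l$ also contains every $i$ with $\mu_i\ge\mu_l$.

We claim that $\mu_1\le\dots\le\mu_a$. Otherwise, let $i<a$ be the first index with $\mu_i>\mu_{i+1}$. A used set that omits $i$ then omits all of $1,\dots,i+1$. Such sets, together with the $\lambda_k$, contribute some $-\Lambda\le0$ to $\gamma_{i+1}$. By (3), they contribute $-\rho_{i,i+1}^2\Lambda$ to $\gamma_i$. Since $\mu_i>0$, we have $0=\gamma_i=\mu_i-\rho_{i,i+1}^2\Lambda$, and so $\Lambda>\mu_i$. But then
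$$\gamma_{i+1}\le\mu_{i+1}-\Lambda<0,$$
contrary to (11). In the same way, $\mu_b\ge\dots\ge\mu_n$.

Consequently, any gap in a used set consists of nodes strictly between $a$ and $b$. Fill all gaps. This does not change $R(S)$, and it would strictly increase $F_S$ if a filled node had $q_l>0$. Since $S$ is maximal, all filled nodes have $q_l=0$. So the new sets are maximal, and $\gamma$ changes only at filled nodes, where it increases. Because the sets are nested, no filled node is an endpoint of a used set.

We now have multipliers carried by nested intervals, and $g=\gamma$ satisfies (A), (B) and (C) for any $j$. Proposition 5 bounds the left side of (12) below by $\gamma_j\,\omega\ge0$, a contradiction. $\blacksquare$

### D. Optimality of Successive Decoding

Suppose that a unit of rate from sensor $i$ has price $\mu_i\ge0$. Call the prices *unimodal* if they are nondecreasing up to some sensor and nonincreasing after it.

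**Corollary 6.** *Let $n$ be arbitrary and the prices unimodal. For every code there is a $q$ such that ideal successive Wyner–Ziv coding, in order of increasing price, has no larger cost $\sum\mu_iR_i$ and no larger distortion at any point of the path.*

*Proof.* Take $q$ from Theorem 2. Each set $S_t=\{i:\mu_i>t\}$ is empty or an interval, so
$$\sum_i\mu_iR_i=\int_0^\infty R(S_t)\,dt\ \ge\ \frac12\int_0^\infty F_{S_t}(q)\,dt=\sum_i\frac{\mu_i}N\,I\big(X_i;U_i\mid U_k:\ k\text{ decoded before }i\big).$$
The last step is the chain rule, and the last sum is the cost of successive coding. $\blacksquare$

For nondecreasing prices, this is the left-to-right order of [1]. The side information is the best prediction from all earlier messages, and the rates are
$$R_i=\tfrac12\log(1+q_i\sigma_i^2),\qquad \sigma_1^2=u_1,\qquad \sigma_{i+1}^2=e^{-2R_i}\sigma_i^2+u_{i+1}-u_i .$$

## V. Conclusions

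We determined the rate/distortion region of three separately encoded Gauss–Markov sources, with distortion measured anywhere along the underlying path. For any number of sources, we determined the optimal cost under unimodal prices, and the full region when distortion is measured between two adjacent sensors.

We did not determine the region for $n\ge4$ with unrestricted distortion constraints. The missing cases are decoding orders that begin among interior sensors, as in the constraint for $S=\{1,4\}$ when $n=4$. Inequality (7) holds with any number of active encoders between $a$ and $b$, but we could convert its remainder into a rate bound only when there is one.
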